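# A Short Proof of the Regret Bounds for Online Optimization over Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Tu, Hong, Wu and Shi (2023) gave regret bounds for online gradient descent on Hadamard manifolds with full information, one-point and two-point feedback. We prove all of these bounds, for the same algorithms and parameters, from four short lemmas on the squared distance function. The main step is one integration by parts, which shows that the mean of the bandit estimator is an approximate subgradient of the loss itself. Smoothed losses, Killing fields, the second variation formula and volume comparison are not needed. The proof also closes a gap in the original treatment of the shrinking set. It applies unchanged under positive curvature when the feasible set is small relative to the curvature and the injectivity radius.

**Keywords:** Online optimization, Riemannian manifolds, Bandit feedback, Gradient estimation, Hessian comparison

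## 1. Introduction

In *online optimization*, a learner commits to each decision before seeing the loss by which it is judged. This paper concerns Riemannian online convex optimization (R-OCO). The decisions $x_1,\dots,x_T$ lie in a geodesically convex (g-convex) subset $\mathcal K$ of a manifold $\mathcal M$. The g-convex losses $f_1,\dots,f_T$ are fixed in advance and hidden from the learner, whose *regret* is

$$\mathsf{Reg}(T)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x^*),\qquad x^*\in\arg\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

After each round the learner sees either the whole loss (full information) or its value at one or two points (bandit feedback).

The main result of Wang et al. (2023) is that the Euclidean regret rates of gradient descent persist on Hadamard manifolds in all three feedback models. It is spread over their Theorems 5, 6, 14, 15, 18 and 19, and most of the work goes into the last four, which concern bandit feedback.

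**Contribution** We give a single short proof of these six theorems.

- We bound the mean of the bandit estimator directly in terms of the loss (Lemma 8). This replaces the two central steps of the original proof: computing the gradient of a smoothed loss, and showing that the smoothed loss is nearly g-convex.
- We show that projection onto the shrinking set, which may be nonconvex, does not increase a suitable potential (Lemma 9). The published proof is incomplete at this point (Section 4.2).
- We need no separate argument for positive curvature. There the leading term of the strongly g-convex one-point bound improves from $n^{4/3}$ to $n^{2/3}$ in the dimension $n$ (Section 6).

A short proof of the lower bound, their Theorem 7, is also included. Beyond calculus on manifolds, the geometric input consists of the three textbook facts in Appendix A.

**Related Work** The Euclidean algorithms and the telescoping argument are due to Zinkevich (2003), Hazan et al. (2006), Flaxman et al. (2005) and Agarwal et al. (2010). In particular, Flaxman et al. analyze the spherical estimator with Stokes' theorem. On Hadamard manifolds, our Lemma 3 is a known consequence of the triangle comparison of Zhang and Sra (2016). The projection property used in its proof is known under positive curvature as well (Espínola and Fernández-León, 2009). Lemma 7 and its proof condense Lemma 45 of Wang et al. (2023). Wang and Shi (2026) give a book-length account of the subject; our comparisons refer to the journal article.

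The closest later analyses are those of Sahinoglu and Shahrampour (2025) and Cai et al. (2026). They study a two-point estimator whose direction is uniform in the tangent space. They already prove a subgradient inequality for its mean without identifying that mean as a gradient, although their inequality still concerns a smoothed loss. Their sampling radii, of order $T^{-1}$ and $T^{-2}$, are too small for one-point feedback. Hu et al. (2023) showed that the shrinking set can be nonconvex. Their projection-free one-point algorithm avoids this obstacle by observing the loss at a point other than the one played.

Two of our devices have classical origins. The vector field in Lemma 8 is modeled on the almost linear functions of Jost and Karcher (1982). The use of an interior ball to control boundary corrections, as in Lemma 9, is familiar from reflected diffusions (Tanaka, 1979). Table 1 compares the two proofs.

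| Step | Wang et al. (2023) | This paper |
|---|---|---|
| Gradient step | Triangle comparison | Taylor's formula |
| Size of the estimator | Volume comparison | Divergence theorem |
| Mean of the estimator | Smoothed loss, Killing fields and their flows, first and second variation of length | One integration by parts |
| Shrinking set | Additive projection error | A potential that does not increase |
| Positive curvature | Further projection and convexity lemmas | Same proof |

Table 1: Ingredients of the regret analysis.

## 2. Preliminaries

This section fixes notation. We refer to Lee (2018) for background.

**Riemannian manifolds** Throughout, $\mathcal M$ is a complete connected $n$-dimensional Riemannian manifold with injectivity radius $\operatorname{inj}\mathcal M$. Its sectional curvature lies in $[\kappa,K]$, where $\kappa\le0\le K$. For a Hadamard manifold we take $K=0$, and $\operatorname{inj}\mathcal M=\infty$.

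We write $\mathrm{Log}_x=\exp_x^{-1}$. The closed geodesic ball and the geodesic sphere are $\mathcal B_\delta(x)$ and $\mathcal S_\delta(x)$. For a compact set $\mathcal C$, the map $\mathscr P_{\mathcal C}$ is any measurable choice of nearest point in $\mathcal C$.

The manifold is *homogeneous* if its isometries act transitively. It is *symmetric* if every reflection $\exp_y v\mapsto\exp_y(-v)$ is an isometry. Reflecting about midpoints shows that symmetric manifolds are homogeneous.

**Squared distances** For $q\in\mathcal M$ and a length $D$ fixed below, set

$$\psi_q=\tfrac12d^2(\cdot,q),\qquad H_q=\nabla^2\psi_q,\qquad \zeta=\sqrt{|\kappa|}D\coth\big(\sqrt{|\kappa|}D\big).$$

Within the injectivity radius, $\psi_q$ is smooth and $\nabla\psi_q(z)=-\mathrm{Log}_zq$. Expressions such as $s\coth s$ and $(\sin s)/s$ are read as $1$ at $s=0$.

**Function Classes** For $\mu\ge0$, a differentiable function $f$ is *$\mu$-strongly g-convex* on $\mathcal K$ if

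$$f(q)\ge f(z)+\langle\nabla f(z),\mathrm{Log}_zq\rangle+\mu\psi_q(z),\qquad z,q\in\mathcal K. \tag{1}$$

The case $\mu=0$ is g-convexity.

## 3. R-OCO with Full Information

We begin with the gradient step, which all three algorithms share.

### 3.1 The Online Gradient Algorithm

**Assumption 1** *The set $\mathcal K$ is compact, contains the minimizing geodesic between any two of its points, and has diameter at most $D$, where $2D<\min\{\operatorname{inj}\mathcal M,\pi/\sqrt K\}$.*

The last inequality is automatic on Hadamard manifolds.

**Assumption 2** *Each $f_t$ is differentiable on $\mathcal K$, satisfies (1), and has $\|\nabla f_t\|\le L$ there.*

**Algorithm 1 (R-OGD).** Start from $x_1\in\mathcal K$. In round $t$, play $x_t$ and set

$$x_{t+1}=\mathscr P_{\mathcal K}\big(\exp_{x_t}(-\alpha_t\nabla f_t(x_t))\big).$$

**Lemma 3** *Under Assumption 1, for all $y,q\in\mathcal K$ and $v\in T_y\mathcal M$,*

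$$\psi_q\big(\mathscr P_{\mathcal K}(\exp_yv)\big)\le\psi_q(y)+\langle\nabla\psi_q(y),v\rangle+\tfrac{\zeta}{2}\|v\|^2 .$$

### 3.2 Regret Bounds

**Theorem 4 (Upper Bounds)** *Under Assumptions 1 and 2, R-OGD satisfies the following.*

*(i) If $\mu=0$ and $\alpha_t=\frac{D}{L\sqrt{\zeta t}}$, then $\mathsf{Reg}(T)\le\frac32DL\sqrt{\zeta T}$.*

*(ii) If $\mu>0$ and $\alpha_t=\frac1{\mu t}$, then $\mathsf{Reg}(T)\le\frac{\zeta L^2}{2\mu}(1+\log T)$.*

**Theorem 5 (Lower Bound)** *Let $\mathcal K$ be a compact g-convex set of diameter $D>0$ in a Hadamard manifold. For every algorithm, some sequence of losses satisfying Assumption 2 with $\mu=0$ forces expected regret at least $DL\sqrt{T/8}$.*

Lemma 3 and both theorems are proved in Appendix B.

## 4. R-OCO with One-Point Feedback

In this section the learner observes only the number $f_t(x_t)$. We recall the algorithm, describe the two difficulties, and state the lemmas that resolve them.

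### 4.1 The Bandit Algorithm

**Assumption 6** *The manifold is homogeneous, and $\mathcal B_r(p)\subset\mathcal K$ for some point $p$ and some $0<r\le D$.*

With $R=D+r$, define

$$a=\frac{\sin(\sqrt KR)}{\sqrt KR}\le1,\qquad b=\frac{\sinh(\sqrt{|\kappa|}R)}{\sqrt{|\kappa|}R}\ge1,\qquad\theta=\frac ab .$$

Given a sampling radius $\delta>0$, set

$$\tau=\frac{\delta}{\theta r},\qquad B=\frac n\delta+n|\kappa|\delta,\qquad h_s(x)=\exp_p(s\,\mathrm{Log}_px).$$

The *shrinking set* is $(1-\tau)\mathcal K=h_{1-\tau}(\mathcal K)$. Its definition presupposes $\tau\le1$, which we assume from now on.

**Algorithm 2 (R-BAN).** Start from $y_1\in(1-\tau)\mathcal K$. In round $t$, draw $x_t$ from the normalized surface measure on $\mathcal S_\delta(y_t)$, play it, and set

$$g_t=f_t(x_t)\frac{\mathrm{Log}_{y_t}x_t}{\delta},\qquad y_{t+1}=\mathscr P_{(1-\tau)\mathcal K}\Big(\mathscr P_{\mathcal K}\big(\exp_{y_t}(-\alpha_tg_t)\big)\Big).$$

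### 4.2 Obstacles from Geometry

**Smoothing need not preserve convexity.** The usual analysis identifies the mean of $g_t$, up to a scalar, with the gradient of a ball average of $f_t$. On a manifold, it is laborious to prove this identity and to show that the average is nearly convex. The regret analysis, however, only needs an upper bound on the component of the mean in the direction of the comparator. We prove that bound directly.

**The shrinking set need not be convex.** Projection onto it may therefore increase the distance to the comparator. Wang et al. (2023) bound the increase in squared distance by $\lambda_2=2\tau D^2$. In their display (38), this error appears without the factor $1/(2\alpha)$ that multiplies the squared distances. Once the factor is restored, the resulting term is at least linear in $T$ for their parameters. We remove the error by changing the potential.

### 4.3 Approximate Subgradients and the Shrinking Set

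Assumptions 1 and 6 are in force in the next three lemmas, which are proved in Appendix C. The first says that every point played is feasible.

**Lemma 7** *If $y\in(1-\tau)\mathcal K$, then $\mathcal B_\delta(y)\subset\mathcal K$.*

Let $A$ be the area of $\mathcal S_\delta(y)$ divided by the volume of $\mathcal B_\delta(y)$. By homogeneity it does not depend on $y$.

**Lemma 8** *(i) We have $A\le B\le\sqrt2\,n/\delta$.*

*(ii) Let $f$ satisfy Assumption 2, let $\mathcal B_\delta(y)\subset\mathcal K$, and let $g=f(x)\,\mathrm{Log}_yx/\delta$ with $x$ uniform on $\mathcal S_\delta(y)$. Then for every $q\in\mathcal K$,*

$$f(y)-f(q)+\mu\psi_q(y)\le A\langle\mathbb Eg,\nabla\psi_q(y)\rangle+(1+\zeta)L\delta+\mu D\delta+8n(K-\kappa)DL\delta^2 .$$

For the projection, put

$$\omega=\zeta-1+\tfrac12KD^2,\qquad\beta=\tau+\frac{2\omega D\tau}{\theta r}.$$

**Lemma 9** *Suppose $\beta<1$, and let $\Phi=(1-\beta)\psi_{x^*}+\beta\psi_p$. Then $\Phi\big(\mathscr P_{(1-\tau)\mathcal K}(w)\big)\le\Phi(w)$ for every $w\in\mathcal K$.*

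### 4.4 Regret Bounds

Denote

$$\rho=\frac{\zeta-1}{2}+\frac{\omega D^2}{(\theta r)^2}+4n(K-\kappa)D\delta,\qquad\Gamma=\Big(3+\frac D{\theta r}+2\rho\Big)L+\mu D. \tag{2}$$

**Theorem 10 (One-Point Feedback)** *Let Assumptions 1, 2 and 6 hold, and let $|f_t|\le C$ on $\mathcal K$. Then R-BAN satisfies the following.*

*(i) If $\mu=0$, $\delta=T^{-1/4}$ and $\alpha_t=\frac D{C\sqrt{\zeta T}}$, then*

$$\mathbb E[\mathsf{Reg}(T)]\le n|\kappa|DC\sqrt\zeta\,T^{1/4}+\big(nDC\sqrt\zeta+\Gamma\big)T^{3/4}.$$

*(ii) If $\mu>0$, $\delta=\big(n^2C^2(1+\log T)/T\big)^{1/3}$ and $\alpha_t=\frac B{\mu t}$, then*

$$\mathbb E[\mathsf{Reg}(T)]\le(nC)^{2/3}\Big(\frac\zeta\mu+\Gamma\Big)(1+\log T)^{1/3}T^{2/3}.$$

The proof is in Appendix D. On Hadamard manifolds these are Theorems 14 and 15 of Wang et al. (2023), with some nonnegative terms removed. The comparison needs three comments.

First, their $\rho$ is a constant depending only on $\mathcal K$, whose existence is asserted in their Lemma 13. Replacing $\delta$ by its upper bound $r$ in (2) gives such a constant explicitly. Both vanish in Euclidean space. They are different numbers in general, and ours includes the cost of the nonconvex projection.

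Second, where their statements and proofs differ, we follow the proofs. This restores a factor $C$ in their Theorem 14, a factor $\delta$ in the definition of $B$ in their Section 4.4, and the numerator $D$ in the step size of their Theorem 18. Our $\theta$ is that of their Lemma 45.

Third, $D$ bounds the diameter, as in their Table 1 and their proofs. Their Assumption 9 literally requires only $\mathcal K\subset\mathcal B_D(p)$. Lemmas 7 and 8(i) and fact (4) below use no more than this. On a Hadamard manifold, the rest of the argument then runs with $2D$ in place of $D$ and the same algorithm parameters, which changes only $\rho$ and absolute factors.

## 5. R-OCO with Two-Point Feedback

The same lemmas cover the two-point algorithm.

**Algorithm 3 (R-2-BAN).** Proceed as in Algorithm 2, but play both $x_t$ and $x_t^-=\exp_{y_t}(-\mathrm{Log}_{y_t}x_t)$, and use

$$g_t=\frac{f_t(x_t)-f_t(x_t^-)}2\cdot\frac{\mathrm{Log}_{y_t}x_t}\delta .$$

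In the regret, round $t$ is charged $\frac12\big(f_t(x_t)+f_t(x_t^-)\big)$.

**Theorem 11 (Two-Point Feedback)** *Let Assumptions 1, 2 and 6 hold, and let $\mathcal M$ be symmetric. Then R-2-BAN satisfies the following.*

*(i) If $\mu=0$, $\delta=T^{-1/2}$ and $\alpha_t=\frac D{\delta L\sqrt{\zeta T}}$, then*

$$\mathbb E[\mathsf{Reg}(T)]\le n|\kappa|DL\sqrt\zeta\,T^{-1/2}+\big(nDL\sqrt\zeta+\Gamma\big)\sqrt T.$$

*(ii) If $\mu>0$, $\delta=(1+\log T)/T$ and $\alpha_t=\frac B{\mu t}$, then*

$$\mathbb E[\mathsf{Reg}(T)]\le\Big(\frac{\zeta n^2L^2}\mu+\Gamma\Big)(1+\log T).$$

This gives Theorems 18 and 19 of Wang et al. (2023). It is proved together with Theorem 10 in Appendix D.

## 6. Non-Hadamard Cases

Theorems 4, 10 and 11 allow $K>0$, so they also give the rates of Theorems 23 and 24 of Wang et al. (2023). No further projection term appears, and the step sizes need no shift. The leading term in Theorem 10(ii) is of order $n^{2/3}$, against $n^{4/3}$ in their Theorem 24(ii). Indeed, $n$ enters $\Gamma$ only through the last term of $\rho$, which tends to zero as $T$ grows.

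For this extension we require $2D<\operatorname{inj}\mathcal M$, as do Sahinoglu and Shahrampour (2025). Wang et al. (2023) list only $2D<\pi/\sqrt K$. We make no claim for non-Hadamard manifolds on which the injectivity condition fails.

## 7. Conclusion

Bounds on the Hessian of the squared distance control the gradient step, the bandit estimator and the projection onto the shrinking set. One telescoping sum then yields all six regret upper bounds. The bandit constants still contain $1/\theta$, which grows exponentially in $\sqrt{|\kappa|}D$, and it would be interesting to know whether these algorithms can avoid it.

## Appendix A. Facts from Comparison Geometry

We use three textbook facts, valid under Assumption 1.

**Convexity of balls** (Chavel, 2006, Section IX.6). A closed ball of radius $D$ contains the unique minimizing geodesic between any two of its points.

**Hessian comparison** (Lee, 2018, Theorem 11.7). If $d=d(q,z)\le D$, the eigenvalues of $H_q(z)$ lie between $\sqrt Kd\cot(\sqrt Kd)$ and $\sqrt{|\kappa|}d\coth(\sqrt{|\kappa|}d)$.

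We have $s\cot s\ge\cos s$ on $[0,\pi/2)$, and $s\coth s$ is increasing and at most $1+s^2/2$. Hence

$$0\preceq H_q\preceq\zeta I,\qquad\big(1-\tfrac12Kd^2\big)I\preceq H_q\preceq\big(1+\tfrac12|\kappa|d^2\big)I,\qquad\|H_q-I\|\le\omega. \tag{3}$$

**Rauch comparison** (Lee, 2018, Theorem 11.9). For $v,e\in T_x\mathcal M$ with $\|v\|\le R$, we have $a\|e\|\le\|d(\exp_x)_v\,e\|\le b\|e\|$.

Let $x\in\mathcal K$ and $\|e\|\le r/b$. The upper bound places $\exp_x(\mathrm{Log}_xp+e)$ in $\mathcal B_r(p)\subset\mathcal K$. Since $R<\operatorname{inj}\mathcal M$, it follows that

$$\mathrm{Log}_xp+e=\mathrm{Log}_xz\quad\text{for some }z\in\mathcal K. \tag{4}$$

## Appendix B. Proofs of Lemma 3 and Theorems 4 and 5

### B.1 Proof of Lemma 3

Let $z=\exp_yv$ and $w=\mathscr P_{\mathcal K}(z)$. For $s\in[0,1]$, set

$$\varphi(s)=\psi_q(\exp_ysv),\qquad Q(s)=\varphi(0)+\varphi'(0)s+\tfrac\zeta2\|v\|^2s^2 .$$

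We must show that $\psi_q(w)\le Q(1)$. By (3), we have $\varphi'\le Q'$ and $\varphi\le Q$ until the geodesic leaves $\mathcal B_D(q)$.

Suppose it does leave, with first exit time $s_0$. Then $Q(s_0)\ge\varphi(s_0)=D^2/2$ and $Q'(s_0)\ge\varphi'(s_0)\ge0$. Since $Q$ is convex, $Q(1)\ge D^2/2\ge\psi_q(w)$.

Otherwise $z\in\mathcal B_D(q)$ and $\psi_q(z)\le Q(1)$. The geodesic from $w$ to $q$ lies in $\mathcal K$, on which $w$ minimizes $\psi_z$. Hence $\langle\mathrm{Log}_wz,\mathrm{Log}_wq\rangle\le0$. As $\psi_q$ is g-convex on $\mathcal B_D(q)$,

$$Q(1)\ge\psi_q(z)\ge\psi_q(w)-\langle\mathrm{Log}_wq,\mathrm{Log}_wz\rangle\ge\psi_q(w).\qquad\blacksquare$$

### B.2 Proof of Theorem 4

We state the telescoping argument in a form that also serves for bandit feedback. Let $\ell_t$ be the loss charged in round $t$, and let $\mathbb E_t$ denote expectation given the earlier rounds. Suppose that $0\le\Phi\le D^2/2$ on $\mathcal K$, and that for some constants $A>0$, $G$ and $\varepsilon$,

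$$\Phi(y_{t+1})\le\Phi(y_t)-\alpha_t\langle g_t,\nabla\Phi(y_t)\rangle+\tfrac\zeta2\alpha_t^2G^2, \tag{5}$$

$$\ell_t-f_t(x^*)+\mu\Phi(y_t)\le A\langle\mathbb E_tg_t,\nabla\Phi(y_t)\rangle+\varepsilon. \tag{6}$$

Add $A/\alpha_t$ times (5) to (6), take expectations, and sum over $t$. With the convention $1/\alpha_0=0$,

$$\mathbb E[\mathsf{Reg}(T)]\le\sum_{t=1}^T\Big(\frac A{\alpha_t}-\frac A{\alpha_{t-1}}-\mu\Big)\mathbb E\Phi(y_t)+\frac{\zeta AG^2}2\sum_{t=1}^T\alpha_t+\varepsilon T. \tag{7}$$

For R-OGD take $y_t=x_t$, $g_t=\nabla f_t(x_t)$, $\Phi=\psi_{x^*}$, $A=1$, $G=L$ and $\varepsilon=0$. Then (5) follows from Lemma 3, and (6) is (1).

In case (i), the first sum in (7) is at most $D^2/(2\alpha_T)=\frac12DL\sqrt{\zeta T}$. The second term is at most $DL\sqrt{\zeta T}$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. In case (ii), the first sum vanishes, and $\sum_{t\le T}1/t\le1+\log T$ gives the claim. ■

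### B.3 Proof of Theorem 5

Choose a unit-speed geodesic $\gamma$ with $\gamma(\pm D/2)\in\mathcal K$. The points $\gamma(\pm D)$ lie outside $\mathcal K$, so the g-convex functions

$$f_\pm=L\big(d(\cdot,\gamma(\pm D))-D\big)$$

satisfy Assumption 2. The triangle inequality gives $f_++f_-\ge0$. Moreover, $f_\pm(\gamma(s))=\mp Ls$ for $|s|\le D$.

Let $f_t=f_{\sigma_t}$ with independent uniform signs $\sigma_t$. The learner's expected total loss is nonnegative, while one of the points $\gamma(\pm D/2)$ has total loss $-\frac12DL|\sum_t\sigma_t|$. Khintchine's inequality $\mathbb E|\sum_t\sigma_t|\ge\sqrt{T/2}$ gives the bound on average over the signs, and hence for some choice of them. ■

## Appendix C. Proofs of Lemmas 7, 8 and 9

### C.1 Proof of Lemma 7

Write $y=h_{1-\tau}(x)$ with $x\in\mathcal K$, so that $\mathrm{Log}_xy=\tau\,\mathrm{Log}_xp$. Let $w\in\mathcal B_\delta(y)$. Since $\mathcal B_\delta(y)\subset\mathcal B_R(x)$, the lower Rauch bound gives

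$$\|\mathrm{Log}_xw-\tau\,\mathrm{Log}_xp\|\le\delta/a=\tau r/b.$$

By (4), $\mathrm{Log}_xw=\tau\,\mathrm{Log}_xz$ for some $z\in\mathcal K$. Thus $w$ lies on the geodesic from $x$ to $z$, and so $w\in\mathcal K$. ■

### C.2 Proof of Lemma 8

Write $\mathcal B=\mathcal B_\delta(y)$ and $\mathcal S=\mathcal S_\delta(y)$. Let $V$ be the volume of $\mathcal B$ and $\nu$ the outer unit normal of $\mathcal S$. Set $u(z)=\mathrm{Log}_yz/d(y,z)$.

(i) On $\mathcal S$ we have $\nabla\psi_y=\delta\nu$. The divergence theorem and (3) give

$$\delta A=\frac1V\int_{\mathcal B}\operatorname{tr}H_y\le n(1+|\kappa|\delta^2)=\delta B.$$

If $\kappa=0$, then $\delta B=n$. Otherwise put $s=\sqrt{|\kappa|}R$. From $\delta\le R/(2b)$ and $\sinh s\ge s+s^3/6\ge2s^2/\sqrt6$, we get $\sqrt{|\kappa|}\,\delta\le s^2/(2\sinh s)\le\sqrt6/4$. Hence $\delta B\le11n/8\le\sqrt2\,n$.

(ii) We first check that $\int_{\mathcal S}u=0$. Let $\chi$ be smooth with compact support in $(0,2D)$, and let $F(s)=\int_s^\infty\chi$. By homogeneity, $\int_{\mathcal M}F(d(y,z))\,dz$ does not depend on $y$. Its gradient in $y$ therefore vanishes:

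$$\int_0^{2D}\chi(s)\Big(\int_{\mathcal S_s(y)}u\Big)ds=0.$$

As $\chi$ is arbitrary, $\int_{\mathcal S}u=0$. Adding a constant to $f$ thus leaves $\mathbb Eg$ unchanged. We may assume $f(y)=0$, so that $|f|\le L\delta$ on $\mathcal B$.

Next we extend $v=\mathrm{Log}_yq$ to a nearly parallel vector field. Let $q'=\exp_y(\delta v/D)\in\mathcal B$ and

$$X=\frac D\delta\,\nabla(\psi_y-\psi_{q'}).$$

Then $X(y)=v$. By (3), both $H_y$ and $H_{q'}$ have spectrum in $[1-2K\delta^2,\,1+2|\kappa|\delta^2]$ on $\mathcal B$. Therefore

$$\|\nabla X\|\le\eta:=2(K-\kappa)D\delta,\qquad|\operatorname{div}X|\le n\eta.$$

Integrate the derivatives of $\langle X,\dot\gamma\rangle$ and of $X+\nabla\psi_q$ along each unit-speed geodesic $\gamma$ from $y$. This gives

$$|\langle X,\nu\rangle-\langle v,u\rangle|\le\eta\delta\ \text{ on }\mathcal S,\qquad\|X(z)-\mathrm{Log}_zq\|\le(\eta+\zeta)\delta\ \text{ on }\mathcal B.$$

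We now integrate by parts, using $A\delta\le2n$:

$$
\begin{aligned}
A\langle\mathbb Eg,v\rangle=\frac1V\int_{\mathcal S}f\,\langle v,u\rangle
&\le\frac1V\int_{\mathcal S}f\,\langle X,\nu\rangle+2n\eta L\delta\\
&=\frac1V\int_{\mathcal B}\big(\langle\nabla f,X\rangle+f\operatorname{div}X\big)+2n\eta L\delta\\
&\le\frac1V\int_{\mathcal B}\langle\nabla f(z),\mathrm{Log}_zq\rangle\,dz+(\zeta+4n\eta)L\delta .
\end{aligned}
$$

By (1), and because $\psi_q$ is $D$-Lipschitz on $\mathcal K$, the last integrand is at most

$$f(q)-f(z)-\mu\psi_q(z)\le f(q)+L\delta-\mu\psi_q(y)+\mu D\delta.$$

Since $v=-\nabla\psi_q(y)$ and $f(y)=0$, this proves the claim. ■

### C.3 Proof of Lemma 9

Let $y=\mathscr P_{(1-\tau)\mathcal K}(w)$, and write $y=h_{1-\tau}(x)$ with $x\in\mathcal K$. We may assume $w\ne y$. Let $\nu$ be the unit vector along $\mathrm{Log}_yw$. Since $\Phi$ is g-convex on $\mathcal K$, it suffices to show that $\langle\nu,\nabla\Phi(y)\rangle\ge0$.

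Fix $z\in\mathcal K$, and consider the vector field $J(s)=d(h_s)_x(\mathrm{Log}_xz)$ along the geodesic $c(s)=h_s(x)$. The map $h_{1-\tau}$ sends the geodesic from $x$ to $z$ to a curve in $(1-\tau)\mathcal K$ that leaves $y$ with velocity $J(1-\tau)$. As $y$ is nearest to $w$,

$$\langle\nu,J(1-\tau)\rangle\le0. \tag{8}$$

Differentiating the identity $s\,\partial_sh_s=(\nabla\psi_p)\circ h_s$ in $x$ gives $sJ'=H_pJ$, where the prime is the covariant derivative along $c$. Since $H_p\succeq0$, we have $\|J(s)\|\le\|J(1)\|\le D$ for $0<s\le1$. Define

$$E(s)=\frac{J(s)}s-\mathrm{Log}_{c(s)}z+(1-s)c'(s),$$

which vanishes identically in Euclidean space. Then

$$E(1)=0,\qquad E'=\frac{(H_p-I)J}{s^2}+(H_z-I)c'.$$

By (3), $\|E'\|\le2\omega D/s^2$. Integrating over $[1-\tau,1]$, and using $(1-\tau)c'(1-\tau)=-\mathrm{Log}_yp$, we obtain

$$\big\|J(1-\tau)-(1-\tau)\mathrm{Log}_yz-\tau\,\mathrm{Log}_yp\big\|=(1-\tau)\|E(1-\tau)\|\le2\omega D\tau=(\beta-\tau)\theta r .$$

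Together with (8), this yields

$$\big\langle\nu,\,(1-\tau)\mathrm{Log}_yz+\tau\,\mathrm{Log}_yp\big\rangle\le(\beta-\tau)\theta r\qquad\text{for all }z\in\mathcal K. \tag{9}$$

Because $\theta r\le r/b$, fact (4) provides $z_0\in\mathcal K$ with $\mathrm{Log}_yz_0=\mathrm{Log}_yp+\theta r\nu$. Average (9) at $z=x^*$ and $z=z_0$ with weights $\frac{1-\beta}{1-\tau}$ and $\frac{\beta-\tau}{1-\tau}$. The term $(\beta-\tau)\theta r$ cancels, leaving

$$\big\langle\nu,\,(1-\beta)\mathrm{Log}_yx^*+\beta\,\mathrm{Log}_yp\big\rangle\le0.$$

The second vector in this inner product is $-\nabla\Phi(y)$. ■

## Appendix D. Proofs of Theorems 10 and 11

By Lemma 7, every point played lies in $\mathcal K$. If $\beta\ge1$, then $\mathsf{Reg}(T)\le DLT\le\beta DLT\le\Gamma\delta T$, which is within all four stated bounds. So let $\beta<1$, and take $\Phi$ from Lemma 9.

Set $G=C$ for R-BAN and $G=L\delta$ for R-2-BAN, so that $\|g_t\|\le G$. Average Lemma 3 over $q=x^*$ and $q=p$ with weights $1-\beta$ and $\beta$, and then apply Lemma 9. This gives (5).

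On a symmetric manifold, the reflection about $y_t$ preserves the surface measure and reverses $\mathrm{Log}_{y_t}x_t$. Hence the two estimators have the same conditional mean, and Lemma 8(ii) applies to both. Average it over the same two points with the same weights, and use

$$\ell_t\le f_t(y_t)+L\delta,\qquad f_t(p)\le f_t(x^*)+DL.$$

This gives (6) with

$$\varepsilon=(2+\zeta)L\delta+\mu D\delta+8n(K-\kappa)DL\delta^2+\beta DL=\Gamma\delta .$$

Thus (7) holds, and it remains to insert the step sizes.

If $\mu=0$ and $\alpha_t=D/(G\sqrt{\zeta T})$, each of the first two terms of (7) is at most $\frac12ADG\sqrt{\zeta T}$. Since $A\le B$,

$$\mathbb E[\mathsf{Reg}(T)]\le\Big(\frac n\delta+n|\kappa|\delta\Big)DG\sqrt{\zeta T}+\Gamma\delta T. \tag{10}$$

If $\mu>0$ and $\alpha_t=B/(\mu t)$, every coefficient in the first sum of (7) equals $\mu(A/B-1)\le0$. Since $AB\le2n^2/\delta^2$,

$$\mathbb E[\mathsf{Reg}(T)]\le\frac{\zeta n^2G^2}{\mu\delta^2}(1+\log T)+\Gamma\delta T. \tag{11}$$

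With the stated values of $\delta$, inequalities (10) and (11) are Theorem 10 when $G=C$ and Theorem 11 when $G=L\delta$. ■

## References

Alekh Agarwal, Ofer Dekel, and Lin Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *Conference on Learning Theory*, pages 28–40, 2010.

Zhanyuan Cai, Emre Sahinoglu, and Shahin Shahrampour. Decentralized online Riemannian optimization for strongly geodesically convex functions. *arXiv:2607.20316*, 2026.

Isaac Chavel. *Riemannian Geometry: A Modern Introduction*. Cambridge University Press, second edition, 2006.

Rafa Espínola and Aurora Fernández-León. CAT(k)-spaces, weak convergence and fixed points. *Journal of Mathematical Analysis and Applications*, 353(1):410–427, 2009.

Abraham D. Flaxman, Adam Tauman Kalai, and H. Brendan McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 385–394, 2005.

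Elad Hazan, Adam Kalai, Satyen Kale, and Amit Agarwal. Logarithmic regret algorithms for online convex optimization. In *Conference on Learning Theory*, pages 499–513, 2006.

Zihao Hu, Guanghui Wang, and Jacob Abernethy. Riemannian projection-free online learning. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2305.19349.

Jürgen Jost and Hermann Karcher. Geometrische Methoden zur Gewinnung von a-priori-Schranken für harmonische Abbildungen. *Manuscripta Mathematica*, 40:27–77, 1982.

John M. Lee. *Introduction to Riemannian Manifolds*. Springer, second edition, 2018.

Emre Sahinoglu and Shahin Shahrampour. Decentralized online Riemannian optimization beyond Hadamard manifolds. *arXiv:2509.07779*, 2025.

Hiroshi Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9(1):163–177, 1979.

Xi Wang and Guodong Shi. Riemannian online learning. *arXiv:2612.14508*, 2026.

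Xi Wang, Zhipeng Tu, Yiguang Hong, Yingyi Wu, and Guodong Shi. Online optimization over Riemannian manifolds. *Journal of Machine Learning Research*, 24(84):1–67, 2023.

Hongyi Zhang and Suvrit Sra. First-order methods for geodesically convex optimization. In *Conference on Learning Theory*, pages 1617–1638, 2016.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, pages 928–935, 2003.
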